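# Confounding Noise Can Replace the Interactive Expert in Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline Imitation Learning (IL) from an expert who has private information and whose commands are perturbed by unrecorded, temporally correlated noise. The noise is usually treated as a second obstacle. We prove that it can remove the first. For experts with finitely many commands per state and moving-average noise of unknown law, we give an exact condition for identifying the history-dependent policy. The condition holds generically. When it holds and the noise acts through the action, demonstrations also determine the joint law of states and expert labels under *every* imitator, which is all that DAgger could observe. No instrument, rank condition or Markov assumption is needed. In Markov models, we obtain a counterpart for continuous commands under autoregressive noise, and polynomial sample complexity under weakly correlated Gaussian noise. With independent noise, every offline learner can suffer an imitation gap linear in the horizon.

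## 1 Introduction

An expert's actions carry evidence about what the expert privately knows. An imitator's actions do not, so a cloned policy that treats them as evidence can be deluded at deployment (Ortega et al., 2021). The standard remedies are to query the expert or to act in the environment (Ross et al., 2011; Swamy et al., 2022b). Shao et al. (2025) asked whether a fixed dataset can suffice when this *expert-observable* confounding is combined with *expert-unobservable* noise in the actions. They proposed a Conditional Moment Restriction (CMR) with past histories as instruments. That restriction does not identify their target (Proposition 3.4), so the question has remained open.

We show that two confounders can be easier to handle than one. Let the executed action be $a_t=m_t+u^\epsilon_t$, where $m_t$ is the expert's command, $u_1^\epsilon=e_1$ and $u^\epsilon_2=e_2+\theta e_1$. Then
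$$a_2-\theta a_1=(m_2-\theta m_1)+e_2 .$$
The innovation $e_2$ is drawn after the state $s_2$. Deconvolving it yields the joint law of $(s_1,a_1,s_2)$ and $m_2-\theta m_1$. For discrete commands and generic $\theta$, the last quantity determines $m_1$. We thus learn how the hidden command is coupled to the transition it confounded, although no individual command is ever observed. At $\theta=0$ this information disappears.

Our contributions are the following.

- We identify the noise law, including its horizon, for every expert with bounded commands (Theorem 4.1).
- For finite command sets, we characterise when the history-dependent policy is identified. Under finite-horizon correlated noise, the same condition identifies the outcome of every interactive experiment, for arbitrary hidden dynamics (Theorem 4.3). Theorem 4.7 treats continuous commands.
- In Markov models, we prove that the inverse problem is Lipschitz stable, with a constant independent of the horizon and the environment (Theorem 4.9). This gives an offline algorithm that competes with every imitator covered by the data (Theorem 4.11).
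- We show that correlation is necessary, and determine the exact range of stability for binary commands and first-order noise (Section 5).

### 1.1 Related Works

**Causal Imitation Learning.** Swamy et al. (2022a) and Zeng et al. (2025) use instruments to remove correlated noise when the expert has no private information. Vuorio et al. (2022) give the closest offline identification result for a privileged expert. They require a constant context and infinitely long demonstrations that visit every state-action pair infinitely often. Our contexts may change at every step, and our demonstrations are finite. Other approaches use graphical criteria (Zhang et al., 2020; Kumor et al., 2021), partial identification (Ruan et al., 2024), or an additional proxy under rank or completeness conditions (Bo and Ghassami, 2026). DART (Laskey et al., 2017) injects noise to improve coverage, but records the intended commands.

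**Proxies and Deconvolution.** Latent-variable identification usually assumes that observations are sufficiently informative about the hidden state (Hu and Shum, 2012; Miao et al., 2018; Tennenholtz et al., 2020). Our states may be entirely uninformative. We build on several existing ideas. Kuroki and Pearl (2014) and Eckles et al. (2020) use a known noise channel to adjust for a latent variable, and Flanders et al. (2011) use future exposures to detect confounding. Whitening and intersymbol interference are classical in communications (Forney, 1972). Gassiat et al. (2020) identify unknown noise through the zeros of entire functions. The difficulty here is feedback: the noise changes later states and commands, and those unknown commands contaminate the measurements.

## 2 Preliminaries: Deconvolution

Call a random vector $e\in\mathbb R^d$ *regular* if it has mean zero and an everywhere positive density, and, for each $v\in\mathbb R^d$, the function $\xi\mapsto\mathbb E\exp(\mathrm i\xi\, v\cdot e)$ on $(0,\infty)$ extends to a zero-free holomorphic function on $\{\operatorname{Re}\xi>0\}$. Examples are nondegenerate centred Gaussians, vectors with independent centred Laplace or logistic coordinates, and independent sums of these.

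The characteristic function $\hat f$ of a regular $e$ never vanishes. If $e$ is independent of $(X,c)$ and $g$ is bounded, then
$$\mathbb E[g(X)\exp(\mathrm i\xi\cdot c)]=\hat f(\xi)^{-1}\,\mathbb E[g(X)\exp(\mathrm i\xi\cdot(c+e))].\tag{1}$$

A quantity is *identified* within a class of models if it is the same in all members that have the true demonstration law. We write $\|P-P'\|_1$ for twice the total variation distance. Index ranges such as $m_{t-p:t}$ are truncated at time 1.

## 3 The Causal Imitation Learning Framework

**MDPs with Hidden Confounders.** We use the framework of Shao et al. (2025), and also allow actions to affect the hidden variable. The state $s_t$ and the expert-observable confounder $u^o_t$ lie in standard Borel spaces, and actions lie in $\mathbb R^d$. Starting from $(s_1,u_1^o)\sim\mu_0$,
$$m_t=\pi_E(s_t,u^o_t),\qquad a_t=m_t+u^\epsilon_t,\qquad (s_{t+1},u^o_{t+1})\sim\mathcal P_t(\cdot\mid s_t,u^o_t,a_t,u^\epsilon_t).$$
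We call $m_t$ the *command* and assume throughout that it is bounded. Since $u^o_t$ may store the past, the hidden dynamics can have arbitrary memory.

The history is $h_t=(s_1,a_1,\dots,s_t)$. The learner receives $N$ independent copies of $(h_T,a_T)$. The task horizon is $H\le T$.

**Assumption 3.1 (Linear Noise).** We have $u^\epsilon_t=e_t+\sum_{j<t}\Theta_{tj}e_j$ for deterministic matrices $\Theta_{tj}$. The innovations $e_t$ are regular, with densities $f_t$. They are independent of each other and of the randomness in $\mu_0$ and the transitions.

Every nondegenerate centred Gaussian process has this form. Set $\Theta_{tt}=I$ and let $W=\Theta^{-1}$, a block lower-triangular matrix. With $y=Wa$ and $c=Wm$,
$$y_t=c_t+e_t,\qquad e_t\text{ independent of }(h_t,m_{1:t}).\tag{2}$$

**Definition 3.2 (Exact Horizon).** The noise has *exact horizon* $k$ if $\Theta_{tj}=0$ for $t-j\ge k$ and $\Theta_{tj}$ is invertible for $t-j=k-1$.

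Independent noise has $k=1$. An average of $k$ consecutive i.i.d. Gaussians, the noise used in the experiments of Shao et al., has exact horizon $k$.

**Interactive Imitation.** An imitator $\pi$ chooses a command $b_t$ from $h_t$ and its own randomness, and $a_t=b_t+u^\epsilon_t$ is executed. A queried expert would answer $m_t=\pi_E(s_t,u^o_t)$. The *interactive law* $\mathbb P^\pi$ is the law of $(s_t,m_t,b_t,a_t)_{t\le H}$. We write $\mathbb P$ for the expert's law, in which $b_t=m_t$.

DAgger works by sampling from interactive laws. These laws also determine the interventional policy of Ortega et al. (2021), which is the law of $m_t$ given $h_t$ under an imitator. To identify them we need one more assumption.

**Assumption 3.3 (Noise Acts through the Action).** The kernel $\mathcal P_t(\cdot\mid s_t,u_t^o,a_t,u_t^\epsilon)$ does not depend on its last argument.

Some such restriction is unavoidable. Demonstrations always satisfy $a_t-u^\epsilon_t=m_t$, so they leave a general kernel unconstrained as soon as $b_t\ne m_t$.

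**The CMR Approach.** Shao et al. target $\pi_h(h_t)=\mathbb E[m_t\mid h_t]$ by solving $\mathbb E[a_t-\pi(h_t)\mid h_{t-k}]=0$. Their bound scales with the ill-posedness
$$\sup_{\pi\in\Pi}\frac{\|m_t-\pi(h_t)\|_2}{\|\mathbb E[a_t-\pi(h_t)\mid h_{t-k}]\|_2}.$$

**Proposition 3.4.** *(a) Behaviour cloning, $\pi_{BC}(h_t)=\mathbb E[a_t\mid h_t]$, solves the CMR exactly. The ill-posedness of any class containing it is therefore infinite, unless $\pi_{BC}(h_t)=m_t$ almost surely.*

*(b) Fix a noise law with exact horizon $k\ge2$ and a step $t\in[k,T]$. There are two models with this noise that have the same demonstration law and different $\pi_h$ at step $t$.*

Thus additivity and a finite noise horizon alone do not suffice for any method.

## 4 Causal IL as a Deconvolution Problem

We first recover the noise, and then use it to recover the law of the commands. All proofs are in the appendices.

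**Theorem 4.1 (Noise Identification).** *Under Assumption 3.1, the law of $a_{1:T}$ identifies $\Theta$ and the law of every $e_t$. In particular, it identifies the noise horizon.*

By (1) and (2), the law of $(h_t,c_t)$ is then identified as well. To pass from $c_t$ to $m_t$, we use a *menu*: a set $\mathcal C(s)=\{\mu_1(s),\dots,\mu_K(s)\}$, with bounded measurable $\mu_i$, such that $m_t\in\mathcal C(s_t)$. An airline's ladder of profit margins is an example. The states, hidden variables and executed actions may all be continuous.

**Definition 4.2 (Decodability).** A model is *decodable at step $t$* if, for almost every demonstrated $s_{1:t}$, any two sequences $m,m'\in\prod_{j\le t}\mathcal C(s_j)$ with $(Wm)_t=(Wm')_t$ satisfy $m_t=m'_t$.

Given the menu, Theorem 4.1 shows that the demonstration law determines whether this holds.

**Theorem 4.3 (Identification of the Interactive Law).** *Consider models that satisfy Assumption 3.1 with a known menu. Suppose that the true model is decodable at every step.*

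*(a) The law of $(h_t,m_t)$, and hence $\pi_h$, is identified for every $t\le T$.*

*(b) If the noise has exact horizon $k\ge2$ and $T\ge H+k-2$, the law of $(h_H,m_{1:H})$ is identified. Among models that also satisfy Assumption 3.3, $\mathbb P^\pi$ is identified for every imitator $\pi$.*

*Conversely, fix a noise law and a state-independent menu that are not decodable at step $t$. Then two models with this noise and menu, both satisfying Assumption 3.3, have the same law of $(h_t,a_t)$ and different $\pi_h$ at step $t$.*

Suppose that the menu is state-independent and the filter is time-invariant, meaning $\Theta_{tj}=\theta_{t-j}$. A failure of decodability at any step then gives one at step $T$, by prepending common commands. For $k\ge2$, and under Assumption 3.3, we obtain a dichotomy: *either $\pi_h$ is unidentified in some environment, or every interactive law is identified in every environment.*

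Part (b) is a consequence of the finite horizon. The inverse of a moving average is a recursion that can be run backwards. Decoding the latest command therefore lets us decode all earlier ones.

**Proposition 4.4.** *Each of the following implies decodability at every step.*

1. *Weak correlation. Distinct commands in a menu are at distance between $\gamma>0$ and $B$, and $\sup_t\sum_{j<t}\|\Theta_{tj}\|<\gamma/(\gamma+B)$.*
2. *Generic correlation. The menu is state-independent, and the time-invariant filter $(\theta_1,\dots,\theta_{k-1})$ avoids a Lebesgue null set determined by the menu.*
3. *Continuous states, any correlation. For all $i,j,t$, the conditional law of $\mu_i(s_t)-\mu_j(s_t)$ given $s_{1:t-1}$ has no atom outside $0$.*

**Remark 4.5.** The menu can also be unknown. Consider experts with at most $K$ commands per state for which the law of each $(s_t,m_t)$ is absolutely continuous with respect to that of $(s_1,m_1)$. The atoms of $m_1$ given $s_1=s$ then form a menu, and they are identified because $c_1=m_1$.

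Our remaining positive results use a Markov structure.

**Definition 4.6.** A model is *command-Markov of order $p$* if it satisfies Assumption 3.3 and its hidden variable can be taken to be $m_{t-p+1:t}$. With $x_t=(s_t,m_{t-p+1:t})$, it is specified by the noise and by arbitrary kernels
$$(s_1,m_1)\sim P_1,\qquad (s_{t+1},m_{t+1})\sim P_{t+1}(\cdot\mid x_t,a_t).$$

Order 1 covers every model satisfying Assumption 3.3 in which $\pi_E(s,\cdot)$ is injective. The states need not reveal anything about the hidden variable.

The next result needs no menu. It applies, for example, to sampled Ornstein–Uhlenbeck noise when the expert issues a stop command at the last step.

**Theorem 4.7 (Continuous Commands).** *Consider models that satisfy Assumption 3.1 and whose last $p<T$ commands are zero. Suppose that the noise is autoregressive of order $p\ge1$: $W_{tj}=0$ for $t-j>p$, and $W_{tj}$ is invertible for $t-j=p$. Then the law of $(h_t,m_{t-p:t})$, and hence $\pi_h$, is identified for every $t$. Among command-Markov models of order $p$, every $\mathbb P^\pi$ is identified.*

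### 4.1 An Algorithm for Causal IL

An imitator without the private information may be unable to match the expert, so we compare with other imitators. Fix a family $\mathcal G$ of $[0,H]$-valued functions of $(s_t,m_t,b_t,a_t)_{t\le H}$. In a model $M$, define
$$\mathrm{Gap}_M(\pi)=\sup_{g\in\mathcal G}\big(\mathbb E_M[g]-\mathbb E^\pi_M[g]\big).$$
We omit $M$ for the true model. If $\mathcal G$ consists of returns, this is the worst-case imitation gap over a reward class. If it consists of $\sum_t\mathbf 1\{b_t=m_t\}$ alone, it is the expected number of on-policy disagreements, DAgger's objective under 0–1 loss.

We use likelihood-based pessimism, as in Uehara and Sun (2022).

> **Algorithm 1.**
> **Input:** demonstrations, a finite class $\mathcal M$ of command-Markov models, a policy class $\Pi$, and $\delta\in(0,1)$.
> 1. Compute each model's log-likelihood of the demonstrations, with the commands summed out.
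> 2. Let $\widehat{\mathcal M}$ contain the models within $\lambda=\log(2|\mathcal M|/\delta)$ of the maximum.
> 3. Return $\hat\pi\in\Pi$ minimising $\max_{M\in\widehat{\mathcal M}}\mathrm{Gap}_M(\pi)$ to within $1/N$.

### 4.2 Theoretical Analysis

We must show that a model which fits the demonstrations has accurate hidden transitions. This is not immediate. Gaussian deconvolution is severely ill-posed, and $c_t$ can take $K^t$ values with exponentially small spacing.

**Assumption 4.8 (Uniform Decodability).** Assumption 3.1 holds with a time-invariant filter of exact horizon $k\ge2$. The innovations have a common density $f$ with $\|f(\cdot+v)-f\|_1\le L|v|$ for all $v$. The menu $\mathcal C$ is state-independent. The inverse filter $W_{tj}=w_{t-j}$ satisfies $\sum_jj\|w_j\|<\infty$, and
$$\sum_{j\ge0}w_jv_j\neq0\quad\text{whenever all }v_j\in\mathcal C-\mathcal C\text{ and }v_0\ne0 .$$

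Both conditions on $w$ follow from the weak correlation condition of Proposition 4.4. The size of the noise is unrestricted.

For command-Markov models $M$ and $M'$, let $D_{\rm obs}$ be the $\|\cdot\|_1$ distance between their demonstration laws. Set $\mathrm{err}_1=\|P_1-P_1'\|_1$ and
$$\mathrm{err}_t=\mathbb E_M\big\|P_t(\cdot\mid x_{t-1},a_{t-1})-P'_t(\cdot\mid x_{t-1},a_{t-1})\big\|_1 .$$

**Theorem 4.9 (Uniform Stability).** *Under Assumption 4.8 there is a constant $\kappa$, depending only on the filter, $f$, $\mathcal C$ and $p$, with the following property. For any two command-Markov models of order $p$ with this noise and menu, and any integer $n\ge0$ with $T\ge H+n(k-2)$,*
$$\max_{t\le H}\mathrm{err}_t\le\kappa\,(D_{\rm obs}+2^{-n}).$$

The constant does not depend on $H$, $T$, the state space or the kernels. For $k=2$ we may take $T=H$ and drop the term $2^{-n}$.

**Definition 4.10 (Coverage).** An imitator $\pi$ is *$(C,\beta)$-covered*, where $C\ge1$ and $\beta\ge0$, if for all $t\le H$ and measurable $A$,
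$$\mathbb P^\pi\big((x_t,a_t)\in A\big)\le C\,\mathbb P\big((x_t,a_t)\in A\big)+\beta .$$

This concerns one-step marginals only. Ratios of whole trajectory laws may be exponentially large.

**Theorem 4.11 (Imitation Gap Bound).** *Suppose that $\mathcal M$ contains the true model, and that its members have order $p$ and share a noise law and menu satisfying Assumption 4.8. Let $T\ge H+(k-2)\lceil\log_2N\rceil$. With probability at least $1-\delta$, simultaneously for all $C,\beta$ and every $(C,\beta)$-covered $\pi\in\Pi$,*
$$\mathrm{Gap}(\hat\pi)\le\mathrm{Gap}(\pi)+H^2\left(\kappa' C\sqrt{\frac{\log(2|\mathcal M|/\delta)}{N}}+\beta\right),$$
*where $\kappa'$ depends only on the filter, $f$, $\mathcal C$ and $p$.*

For Gaussian noise, the parameters need not be known, and coverage of actions is automatic.

**Corollary 4.12.** *Suppose that the true noise is Gaussian and satisfies Assumption 4.8.*

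*(a) Let each candidate have its own filter $(\theta_1,\dots,\theta_{\bar q})$ and innovation covariance $\Lambda\succ0$, taken from a fixed compact set that contains the truth. If also $T>\bar q$, Theorem 4.11 holds with $\kappa''\sqrt T$ in place of $\kappa'$, where $\kappa''$ additionally depends on that set.*

*(b) Suppose that $|b_t|\le\max_{\mu\in\mathcal C}|\mu|$ and $\mathbb P^\pi(x_t\in\cdot)\le C_0\,\mathbb P(x_t\in\cdot)$ for all $t\le H$. Then $\pi$ is $((C_0/\beta)^{c},\beta)$-covered for every $\beta\in(0,1/2)$, where $c$ depends only on the noise and menu.*

Take $T=H+\bar q\lceil\log_2N\rceil$ and $\beta=\varepsilon/(2H^2)$. Algorithm 1 then comes within $\varepsilon$ of every such imitator in $\Pi$ using $\mathrm{poly}(H,C_0,1/\varepsilon,\log(|\mathcal M|/\delta))$ demonstrations.

## 5 Lower Bounds

In this section $\mathcal C=\{-1,1\}$ and $u^\epsilon_t=e_t+\theta e_{t-1}$, with standard normal innovations and $e_0=0$. Assumption 4.8 holds for $0<|\theta|<1/2$.

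### 5.1 Independent Noise

Independent noise already makes the expert try every action. This is not enough.

**Theorem 5.1.** *There are two command-Markov environments of order 1, with three states and the same known reward, that have the following properties. For every $\theta$, each admits a constant-command imitator with zero imitation gap and $C_0=1$. For $\theta=0$, their demonstration laws coincide for every $T$, and every offline learner has expected gap at least $c_0(H-1)$ in one of them. Here $c_0>0$ is an absolute constant.*

For $0<|\theta|<1/2$, Theorem 4.11 and Corollary 4.12(b) give a vanishing upper bound on the gap in these same environments.

### 5.2 Strong Correlation

**Proposition 5.2.** *Let $|\theta|<1$. A bound $\max_{t\le T}\mathrm{err}_t\le\kappa D_{\rm obs}$ holds uniformly over all $T$ and all pairs of command-Markov models of order 1 if and only if $0<|\theta|<1/2$.*

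For almost every $\theta$ with $1/2\le|\theta|<1$, identification therefore holds while uniform stability fails.

## 6 Discussion

Correlated noise leaves a trace of past commands in later actions. Under the conditions above, this trace determines what would happen under any imitator and what the expert would then advise. The noise that obstructs behaviour cloning can thus make offline imitation of a privileged expert possible.

**Limitations.** We assume additive linear noise. Theorem 4.3 needs a finite menu, and interactive laws need Assumption 3.3. Theorems 4.3 and 4.7 are population results without rates. The finite-sample results assume a realisable command-Markov class, and their constants can be large near the boundary of decodability. We make no claim of computational efficiency and report no experiments.

**Future Works.** Natural next steps are rates for continuous commands, nonlinear noise, and the design of noise filters for data collection.

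## Appendix A Proofs of the Identification Results

Throughout the appendices, $q=k-1$ and primes refer to a second model.

### A.1 Proof of Theorem 4.1

Suppose that two models have the same law of $a_{1:T}$. By (2), both $\mathbb E[(Wa)_t\mid a_{1:t-1}]$ and $\mathbb E[(W'a)_t\mid a_{1:t-1}]$ are bounded. Their difference is the linear function $\sum_{j<t}(W_{tj}-W'_{tj})a_j$. Since $a_{1:t-1}$ has a positive density, $W=W'$. Hence $y_t$ is the same statistic in both models.

Fix $v\in\mathbb R^d$. Let $A,A'$ be the characteristic functions of $v\cdot c_t$, and $\varphi,\varphi'$ those of $v\cdot e_t$. Since $c_t$ is bounded, $A$ and $A'$ are entire of exponential type.

The identity $A\varphi=A'\varphi'$ extends from $(0,\infty)$ to the right half-plane. By regularity, $A$ and $A'$ have the same zeros there, with multiplicity. The symmetry $A(-\bar\xi)=\overline{A(\xi)}$ gives the same conclusion on the left half-plane. Both functions are positive on the imaginary axis.

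By Hadamard's factorisation theorem, entire functions of order at most one with the same zeros differ by the exponential of an affine function. Thus $A(\xi)=\exp(\alpha\xi)A'(\xi)$ for some $\alpha\in\mathbb C$, and $\varphi'(\xi)=\exp(\alpha\xi)\varphi(\xi)$ for $\xi>0$. Both innovations are centred, so differentiation at $0$ gives $\alpha=0$. As $v$ was arbitrary, the innovation laws agree. ∎

This proof uses only that $m$ is bounded and that $e_t$ is regular and independent of $(m_{1:t},e_{1:t-1})$.

### A.2 Two Lemmas

**Lemma A.1.** *Let two models have the same noise law, and let $X$ be a measurable function of $(h_t,m_{1:t})$. If $(h_t,a_t,X)$ has the same law in both, then so does $(h_t,X,c_t)$.*

*Proof.* The statistic $y_t$ is a function of $(h_t,a_t)$. By (1) and (2), $\mathbb E[g(h_t,X)\exp(\mathrm i\xi\cdot c_t)]$ agrees in the two models for every bounded $g$ and every $\xi$. These expectations determine the law. ∎

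**Lemma A.2.** *Under Assumptions 3.1 and 3.3, the noise law and the expert's law of $(h_H,m_{1:H})$ determine every $\mathbb P^\pi$.*

*Proof.* By (2), they determine the expert's law of $(h_H,m_{1:H},a_H)$. Conditioning on the imitator's randomness, we may assume that $b_t=\pi(h_t)$.

Given the full past, $a_t$ has density $f_t((W(a-m))_t)$ under the expert and $f_t((W(a-b))_t)$ under $\pi$. By Assumption 3.3, all other kernels generating $(s_t,u^o_t,a_t)_{t\le H}$ coincide. Therefore
$$\mathbb E^\pi[g(s,m,b,a)]=\mathbb E\left[g(s,m,b,a)\prod_{t\le H}\frac{f_t((W(a-b))_t)}{f_t((W(a-m))_t)}\right],$$
where on the right $b_t=\pi(h_t)$ is evaluated along the demonstration. ∎

### A.3 Proof of Theorem 4.3(a) and (b)

Take a second model with the true demonstration law. It has the same noise by Theorem 4.1, and the same law of states, so it is also decodable. A search over the finitely many command sequences gives a measurable map with $m_t=\mathrm{dec}_t(h_t,c_t)$ almost surely in both models. Lemma A.1 with constant $X$ proves (a).

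For $i\ge0$ and $t+i\le T$, let
$$z_{t,i}=\sum_{j\le t}W_{t+i,j}\,m_j$$
be the contribution of the first $t$ commands to $c_{t+i}$. Then $z_{t,0}=c_t$ and
$$z_{t-1,i+1}=z_{t,i}-W_{t+i,t}\,m_t.\tag{3}$$
Row $t+q$ of $\Theta$ is supported on columns $t,\dots,t+q$. Since $q\ge1$, we have $(\Theta W)_{t+q,j}=0$ for $j\le t$. Hence
$$\sum_{i=0}^q\Theta_{t+q,t+i}\,z_{t,i}=0\qquad(t+q\le T).\tag{4}$$

*Step 1: the law of $(h_t,z_{t,0},\dots,z_{t,n})$ is identified whenever $t+n\le T$.* We induct on $n$. The case $n=0$ is Lemma A.1. For $n\ge1$, the induction hypothesis identifies the law of $(h_{t+1},z_{t+1,0},\dots,z_{t+1,n-1})$. This vector determines $m_{t+1}$ by decoding, and then $z_{t,1},\dots,z_{t,n}$ by (3). So the law of $(h_t,a_t,z_{t,1},\dots,z_{t,n})$ is identified. Lemma A.1 with $X=(z_{t,1},\dots,z_{t,n})$ completes the induction.

*Step 2: $h_t$ and $Z_t=(z_{t,0},\dots,z_{t,q-1})$ determine $m_{1:t}$.* Decode $m_t$ from $z_{t,0}$. If $t>1$, (3) gives $z_{t-1,1},\dots,z_{t-1,q}$. Equation (4) at time $t-1$ then gives $z_{t-1,0}$, because its coefficient $\Theta_{t-1+q,t-1}$ is invertible. We have recovered $Z_{t-1}$ and can repeat.

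Since $H+q-1\le T$, the two steps identify the law of $(h_H,m_{1:H})$. Lemma A.2 finishes the proof. The converse is proved in Appendix C.1. ∎

### A.4 Proof of Proposition 4.4

A failure of decodability is a relation $v_t+\sum_{j<t}W_{tj}v_j=0$ with $v_j\in\mathcal C(s_j)-\mathcal C(s_j)$ and $v_t\ne0$.

In case 1, let $\vartheta=\sup_t\sum_{j<t}\|\Theta_{tj}\|$. The Neumann series gives $\sum_{j<t}\|W_{tj}\|\le\vartheta/(1-\vartheta)<\gamma/B$, which excludes the relation. For a time-invariant filter of horizon $k$, this also excludes infinite relations. The same series gives $\sum_jj\|w_j\|\le\sum_nnq\vartheta^n<\infty$, as claimed after Assumption 4.8.

In case 2, the left side of each possible relation is a polynomial in the filter. It equals $v_t\ne0$ at the zero filter, so its zero set is null. There are countably many possible relations.

In case 3, a relation forces a nonzero difference $\mu_i(s_t)-\mu_j(s_t)$ into a finite set determined by $s_{1:t-1}$. This has probability zero. ∎

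### A.5 Proof of Theorem 4.7

The noise is identified by Theorem 4.1. We show by backward induction that the law of $(h_t,a_t,m_{t-p+1:t})$ is identified for $t\ge p$. At $t=T$ these commands are zero, so the claim holds.

Suppose that it holds at some $t>p$. Lemma A.1 identifies the law of $(h_t,m_{t-p+1:t},c_t)$. Since
$$m_{t-p}=W_{t,t-p}^{-1}\Big(c_t-\sum_{t-p<j\le t}W_{tj}m_j\Big),$$
the law of $(h_t,m_{t-p:t})$ is identified. One of its marginals gives the claim at $t-1$. The laws required for $t\le p$ are marginals of the law obtained at $t=p$.

In a command-Markov model, these laws determine every kernel $P_t$ almost everywhere under the expert. Forward induction then determines the law of $(h_H,m_{1:H})$, and Lemma A.2 applies. ∎

## Appendix B Proofs of the Finite-Sample Results

### B.1 Proof of Theorem 4.9

We deconvolve only to a fixed accuracy. The approximation error is proportional to the discrepancy between the two models, so it can be absorbed. The use of two norms for this purpose is in the spirit of Doeblin and Fortet (1937).

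Translate commands and actions so that $0\in\mathcal C$, and put $m_j=0$ for $j\le0$. Let $B$ be the diameter of $\mathcal C$ and write $\Delta(g)=\mathbb E_M[g]-\mathbb E_{M'}[g]$. Let $D_t^\ell$ be the $\|\cdot\|_1$ distance between the two laws of $(h_t,m_{t-\ell+1:t})$. It is nondecreasing in $\ell$ and constant for $\ell\ge t$. Define
$$S_t=\max_{t'\le t}\ \sup_{\ell\ge1}\ D_{t'}^\ell/\ell\ \le 2 .$$

We use two elementary bounds. First, let $\nu,\nu'$ be the two laws of $(x_{t-1},a_{t-1})$. Then
$$\mathrm{err}_t\le\|\nu\otimes P_t-\nu'\otimes P'_t\|_1+\|\nu-\nu'\|_1\le2D_t^{p+1}.\tag{5}$$
The final bound also holds for $t=1$.

Second, suppose that $|g(h_t,m_{1:t})|\le\alpha_0$, and that changing $m_{t-j}$ alone changes $g$ by at most $\alpha_j$, for each $j\ge\ell\ge1$. Then
$$|\Delta(g)|\le\alpha_0D_t^\ell+S_t\sum_{j\ge\ell}(j+1)\alpha_j.\tag{6}$$
To see this, let $g_j$ be $g$ with all but the last $j$ commands set to zero. Write $g=g_\ell+\sum_{j=\ell}^{t-1}(g_{j+1}-g_j)$, and use $|\Delta(g_{j+1}-g_j)|\le\alpha_jD_t^{j+1}$.

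**Step 1: a fixed window controls all windows.** Choose $\ell_0\ge p+1$ such that $LB\sum_{j\ge\ell_0}(j+1)\|w_j\|\le1/2$. We claim that, for $\ell\ge\ell_0$,
$$D_{t+1}^{\ell+1}\le\mathrm{err}_{t+1}+D_t^\ell+S_t/2.\tag{7}$$

Take $g(h_{t+1},m_{t-\ell+1:t+1})$ with $|g|\le1$. Integrate $(s_{t+1},m_{t+1})$ against $P'_{t+1}$ to obtain $\bar g(h_t,m_{t-\ell+1:t},a_t)$. Then $|\Delta(g)-\Delta(\bar g)|\le\mathrm{err}_{t+1}$.

The conditional density of $a_t$ is the same in both models. So $\Delta(\bar g)=\Delta(\tilde g)$, where
$$\tilde g=\int\bar g(h_t,m_{t-\ell+1:t},a)\,f\Big(a+\sum_{j=1}^{t-1}w_ja_{t-j}-c_t\Big)\,da .$$
For $j\ge\ell$, the command $m_{t-j}$ enters only through $c_t$. Applying (6) with $\alpha_0=1$ and $\alpha_j=LB\|w_j\|$ proves (7).

Put $X_t=\max_{t'\le t}D_{t'}^{\ell_0}$. For $\ell_0<\ell\le t'\le t$, iterating (7) and using (5) gives
$$D_{t'}^\ell\le X_t+(\ell-\ell_0)(2X_t+S_t/2)\le\ell\,(2X_t+S_t/2).$$
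The final bound also holds for $\ell\le\ell_0$, by monotonicity, and for $\ell>t'$, since then $D^\ell_{t'}=D^{t'}_{t'}$. Thus $S_t\le2X_t+S_t/2$, that is,
$$S_t\le4X_t.\tag{8}$$

**Step 2: approximate deconvolution.** For $\mu\in\mathcal C$, the sets $\{\mu+\sum_{j\ge1}w_jv_j:v_j\in\mathcal C\}$ are compact. They are disjoint by Assumption 4.8. Hence there is a single smooth map $\mathrm{dec}:\mathbb R^d\to\mathbb R^d$ with $m_t=\mathrm{dec}(c_t)$ for all $t$. Here $z_{t,i}=\sum_{j\ge0}w_{i+j}m_{t-j}$, and (3) and (4) hold at all integer times.

*Claim.* For every $r\ge0$, smooth $G:\mathbb R^{d(r+1)}\to\mathbb C$ and $\eta>0$, there is a constant $A$ such that
$$\big|\Delta\big(\phi(h_t)\,G(z_{t,0},\dots,z_{t,r})\big)\big|\le A\,D_{\rm obs}+\eta S_{t+r}\tag{9}$$
for all $t\le T-r$ and all complex measurable $\phi$ with $|\phi|\le1$. The constant depends only on $r,G,\eta$, the noise and the menu.

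The vector $(z_{t,0},\dots,z_{t,r})$ lies in a compact box that does not depend on $t$. If $G$ and its gradient are bounded by $\zeta$ on this box, (6) with $\ell=1$ bounds the left side of (9) by
$$\zeta\Big(1+B\sum_{j\ge1}(j+1)\sum_{i=0}^r\|w_{i+j}\|\Big)S_t .$$
The sum is finite. Trigonometric polynomials approximate smooth functions in $C^1$ on a box, as one sees by cutting off and periodising. By linearity, it therefore suffices to prove the claim for characters $G=\exp(\mathrm i\sum_i\xi_i\cdot z_{t,i})$.

We induct on $r$. For $r=0$, (1) gives the bound $D_{\rm obs}/|\hat f(\xi_0)|$. For $r\ge1$, (3) gives
$$z_{t,i}=z_{t+1,i-1}-w_{i-1}\,\mathrm{dec}(z_{t+1,0})\qquad(1\le i\le r).$$
Thus $\exp(\mathrm i\sum_{i\ge1}\xi_i\cdot z_{t,i})=G_1(z_{t+1,0},\dots,z_{t+1,r-1})$ for a smooth $G_1$ that does not depend on $t$. This random variable is a function of $m_{1:t}$, so (1) yields
$$\Delta(\phi G)=\hat f(\xi_0)^{-1}\,\Delta\big(\phi(h_t)\exp(\mathrm i\xi_0\cdot y_t)\,G_1(z_{t+1,0},\dots,z_{t+1,r-1})\big).$$
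The factor $\phi(h_t)\exp(\mathrm i\xi_0\cdot y_t)$ is a function of $h_{t+1}$ bounded by one. The induction hypothesis at time $t+1$, with tolerance $\eta|\hat f(\xi_0)|$, proves the claim.

**Step 3: absorption.** Run the backward recursion of Appendix A.3 with the smooth decoder. It expresses $m_{t-\ell_0+1:t}$, padded with zeros, as a smooth function of $Z_t$ that does not depend on $t$.

For each $v\in\mathcal C^{\ell_0}$, the indicator that this window equals $v$ can therefore be written as $G_v(Z_t)$ with $G_v$ smooth. Every test function of $(h_t,m_{t-\ell_0+1:t})$ bounded by one has the form $\sum_v\phi_v(h_t)G_v(Z_t)$ with $|\phi_v|\le1$.

Apply (9) with $r=q-1$ and $\eta=1/(8|\mathcal C|^{\ell_0})$. For $t\le T-q+1$ and a new constant $A$, this gives $X_t\le AD_{\rm obs}+S_{t+q-1}/8$. By (8),
$$S_t\le4AD_{\rm obs}+\tfrac12S_{t+q-1}.$$
Since $T\ge H+n(q-1)$, we can iterate $n$ times to obtain $S_H\le8AD_{\rm obs}+2^{1-n}$. Finally, (5) gives $\mathrm{err}_t\le2(p+1)S_H$ for $t\le H$. ∎

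### B.2 Proof of Theorem 4.11

Let $M$ be the true model. Let $R$ be the sample likelihood ratio of a candidate $M'$ to $M$, with densities taken relative to the sum of the candidates' laws.

Markov's inequality gives $\Pr(R>e^\lambda)\le e^{-\lambda}$. The Hellinger affinity of the two demonstration laws is at most $\exp(-D_{\rm obs}^2/8)$, so
$$\Pr(R\ge e^{-\lambda})\le e^{\lambda/2}\,\mathbb E\sqrt R\le\exp(\lambda/2-ND_{\rm obs}^2/8).$$
By a union bound, with probability at least $1-\delta$, the set $\widehat{\mathcal M}$ contains $M$ and all its members satisfy $D_{\rm obs}\le\sqrt{12\lambda/N}$. By Theorem 4.9, they then satisfy
$$\mathrm{err}_t\le\eta_N:=\kappa\big(\sqrt{12\lambda/N}+1/N\big)\qquad(t\le H).$$

Under a fixed policy, $M$ and $M'$ differ only in the kernels $P_t$. Telescoping over these kernels gives
$$\|\mathbb P_M^\pi-\mathbb P_{M'}^\pi\|_1\le\sum_{t\le H}\mathbb E_M^\pi\|P_t-P'_t\|_1\le H(C\eta_N+2\beta).$$
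The last step applies coverage to the level sets of the $[0,2]$-valued integrand. For the expert, the corresponding bound is $H\eta_N$.

Functions in $\mathcal G$ take values in $[0,H]$, so $|\mathrm{Gap}_{M'}(\pi)-\mathrm{Gap}(\pi)|\le H^2(C\eta_N+\beta)$. Therefore
$$\mathrm{Gap}(\hat\pi)\le\max_{M'\in\widehat{\mathcal M}}\mathrm{Gap}_{M'}(\hat\pi)\le\mathrm{Gap}(\pi)+H^2(C\eta_N+\beta)+1/N .$$
The terms in $1/N$ are absorbed into $\kappa'$. ∎

### B.3 Proof of Corollary 4.12

**Part (a).** Let $\rho$ be the distance between the true parameters $(\theta,\Lambda)$ and those of a candidate $M'$. We first show that $\rho=O(D_{\rm obs})$. All implicit constants are uniform over environments and horizons.

Compute $y$ and $c$ with the true filter. Under $M'$,
$$y_t=c_t+\nu_t+e'_t,\qquad \nu_t=\sum_{j=1}^{t-1}\chi_je'_{t-j},\qquad\chi=w*(\theta'-\theta).$$
We have $\sum_j\|\chi_j\|=O(\rho)$. Since $\theta'-\theta=\theta*\chi$, we also have $|\theta'-\theta|=O(\max_{j\le\bar q}\|\chi_j\|)$.

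For $t\le\bar q+1$, the values of $c_t$ lie in a fixed finite set. Given a vector $v$ and a symmetric matrix $V$, choose a real trigonometric polynomial $G$ with $G=0$, $\nabla G=v$ and $\nabla^2G=V$ on this set. One exists because, by $C^2$ approximation, the linear map to these finitely many values has dense range and is therefore onto.

Divide the coefficients of $G$ by $\hat f$ to obtain a bounded $\psi$ with $\mathbb E\psi(x+e_t)=G(x)$. Expanding the Gaussian characteristic function at the finitely many frequencies of $G$ gives, uniformly in $x$,
$$\mathbb E\psi(x+e'_t)=G(x)+\tfrac12\langle\Lambda'-\Lambda,\nabla^2G(x)\rangle+O(\rho^2).$$

Let $2\le t\le\bar q+1$ and $|\phi|\le1$. Then $\mathbb E_M[\phi(a_1)\psi(y_t)]=0$. Under $M'$, expand around $c_t$ and note that $e'_j$ is centred and independent of $a_1$ for $j\ge2$. This gives
$$\mathbb E_{M'}[\phi(a_1)\psi(y_t)]=v^\top\chi_{t-1}\,\mathbb E_{M'}[\phi(a_1)e'_1]+\tfrac12\langle\Lambda'-\Lambda,V\rangle\,\mathbb E_{M'}[\phi(a_1)]+O(\rho^2).$$
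The left side is $O(D_{\rm obs})$.

Taking $\phi=1$ and letting $V$ range over a basis gives $\|\Lambda'-\Lambda\|=O(D_{\rm obs}+\rho^2)$. Next take $V=0$ and $\phi=\tanh(a_{1,i})$. By Gaussian integration by parts, $\mathbb E_{M'}[\phi\, e_1']$ is the $i$th column of $\Lambda'$ multiplied by $\mathbb E_{M'}\operatorname{sech}^2(a_{1,i})$. This scalar and the eigenvalues of $\Lambda'$ are uniformly bounded below. Varying $i$ and $v$ gives $\|\chi_{t-1}\|=O(D_{\rm obs}+\rho^2)$.

Hence $\rho=O(D_{\rm obs}+\rho^2)$. So $\rho=O(D_{\rm obs})$ whenever $\rho\le\rho_0$, for some fixed $\rho_0>0$.

For $\rho\ge\rho_0$, the distance $D_{\rm obs}$ is bounded away from zero. Otherwise, take pairs of models with $\rho\ge\rho_0$ and $D_{\rm obs}\to0$. By compactness and tightness, along a subsequence the parameters converge and both laws of $(m_t,e_t)_{t\le\bar q+1}$ converge weakly. Independence of $e_t$ from $(m_{1:t},e_{1:t-1})$ passes to the limit. The two limits have the same action law and different noise parameters, contradicting Appendix A.1. As $\rho$ is bounded, $\rho=O(D_{\rm obs})$ always holds.

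By the chain rule, the KL divergence between the two noise laws is
$$\sum_{t\le T}\mathbb E\,\mathrm{KL}\big(N(\nu_t,\Lambda')\,\|\,N(0,\Lambda)\big)=O(T\rho^2).$$
Replace the noise of $M'$ by the true noise. By Pinsker's inequality and data processing, its demonstration law, its expert law and all its interactive laws move by $O(\sqrt T D_{\rm obs})$. Applying Appendix B.2 to the modified candidates, with the triangle inequality, proves (a).

**Part (b).** Write $u^\epsilon_t=\bar u_t+e_t$. Choose $R\ge\max_{\mu\in\mathcal C}|\mu|$, with $R=O(\sqrt{\log(C_0/\beta)})$, such that for all $t$
$$\Pr(|u_t^\epsilon|>R)\le\beta/2,\qquad\Pr(|\bar u_t|>R)\le\beta/(4C_0).$$
Call $x$ typical if $\mathbb P(|\bar u_t|\le R\mid x_t=x)\ge1/2$. Atypical values have probability at most $\beta/(2C_0)$ under the expert, and so at most $\beta/2$ under $\pi$. Also, $\mathbb P^\pi(|a_t|>2R)\le\beta/2$.

For typical $x$ and $|a|\le2R$, the density of $a_t$ given $x_t=x$ is at least $\frac12\min_{|v|\le4R}f(v)$ under the expert. Under $\pi$ it is at most $\max f$. Thus $\pi$ is $(C,\beta)$-covered with
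$$C=\frac{2C_0\max f}{\min_{|v|\le4R}f(v)}\le(C_0/\beta)^{c}.\qquad∎$$

## Appendix C Proofs of the Negative Results

### C.1 A Pair of Models with Two Command Sequences

Fix a step $t\ge2$ and two command sequences $m^0,m^1$. Let $\omega$ be a fair bit, let $u^o_j=(j,\omega)$, and let the expert issue $m_j^\omega$. The state $s_j$ records $a_{1:j-1}$. At step $t$ only, it also contains a bit $\sigma$.

Put $\alpha=\mathbb P(\omega=1\mid a_{1:t-1})$, which lies in $(0,1)$. In model $M$, the bit $\sigma$ is fair and independent of the past. In model $M'$,
$$\Pr(\sigma=1\mid\omega,a_{1:t-1})=\tfrac12+\tfrac12(\omega-\alpha).$$
Both models satisfy Assumption 3.3.

The posterior probability of $\omega=1$ given $h_t$ is $\alpha$ in $M$, and $\alpha\pm\alpha(1-\alpha)$ in $M'$. So the two versions of $\pi_h$ at step $t$ differ by $\pm\alpha(1-\alpha)(m^1_t-m^0_t)$.

Let $F_\omega$ be the law of $((Wm^\omega)_j+e_j)_{t\le j\le T}$. Given $a_{1:t-1}$, the two laws of $(\sigma,y_{t:T})$ differ by $\pm\frac12\alpha(1-\alpha)(F_1-F_0)$ at the two values of $\sigma$. Hence
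$$D_{\rm obs}=\mathbb E[\alpha(1-\alpha)]\,\|F_1-F_0\|_1.\tag{10}$$

**Proof of the converse in Theorem 4.3.** Choose sequences that violate decodability at step $t$, and apply (10) with $T=t$. Then $F_1=F_0$, while $m_t^1\ne m_t^0$. ∎

**Proof of Proposition 3.4.** Part (a) is the tower property, since $h_{t-k}$ is a function of $h_t$. For (b), fix $v\ne0$ and put $j=t-q$, $m^0=0$ and $m^1_i=\Theta_{ij}v$. Then $Wm^1$ vanishes after step $j<t$, so $F_1=F_0$. However, $m^1_t=\Theta_{t,t-q}v\ne0$. ∎

**Proof of Proposition 5.2.** For $0<|\theta|<1/2$, apply Theorem 4.9 with $k=2$ and let $n\to\infty$.

For the other cases, take $t=T$ in the construction above. Our sequences will differ at every step before $T$, so the current command reveals $\omega$ and both models are command-Markov of order 1. Moreover,
$$\mathrm{err}_T=\mathbb E|\omega-\alpha|=2\,\mathbb E[\alpha(1-\alpha)]>0.$$

If $\theta=0$, take $T=2$, $m^1=(1,1)$ and $m^0=(-1,1)$. Then $D_{\rm obs}=0$.

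If $1/2\le|\theta|<1$, then $w_j=(-\theta)^j$. Choose $m^1_T,m^1_{T-1},\dots$ in turn so that each term of $\sum_jw_jm^1_{T-j}$ opposes the sign of the preceding partial sum. Since $|\theta|^j-|\theta|^{j+1}\le|\theta|^{j+1}$, induction bounds the partial sum through index $j$ by $|\theta|^j$ in absolute value. With $m^0=-m^1$, (10) gives
$$D_{\rm obs}\le L\,|\theta|^{T-1}\,\mathrm{err}_T ,$$
where $L$ is the translation constant of the normal density. No $\kappa$ works for all $T$. ∎

### C.2 Proof of Theorem 5.1

The states are *start*, *good* and *bad*. The last two are absorbing, and the reward is $\mathbf 1\{s_t=\text{good}\}$. The first command is a hidden fair sign, and all later commands equal $1$.

Let $f$ be the standard normal density. Put $\underline f(a)=\min\{f(a-1),f(a+1)\}$ and $\zeta(a)=1-\exp(-2|a|)$, and define
$$\tau=\frac{\int_{a<0}\zeta(a)f(a-1)\,da}{\int_{a>0}\zeta(a)f(a-1)\,da}\in(0,1),\qquad g_\pm(a)=\mathbf 1\{\pm a<0\}-\tau\,\mathbf 1\{\pm a>0\}.$$
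In environment $M_\pm$, the first transition leads to *good* with probability
$$\frac12+\frac12\,m_1\operatorname{sign}(a_1)\,g_\pm(a_1)\,\frac{\underline f(a_1)}{f(a_1-m_1)}\in[0,1],$$
and to *bad* otherwise.

Under the expert, the weight of $(m_1,a_1)$ is $\frac12f(a_1-m_1)$. The second term therefore cancels when we sum over $m_1$. So $s_2$ is fair given $a_1$ in both environments, and the expert's value is $(H-1)/2$. If $\theta=0$, later actions are independent of $(m_1,a_1,s_2)$, and the demonstration laws coincide.

Under an imitator, $a_1$ is independent of $m_1$. Using $f(a+1)/f(a-1)=\exp(-2a)$, the probability of *good* given $a_1$ is $\frac12-\frac14\zeta(a_1)g_\pm(a_1)$. Thus, for every $\theta$,
$$\mathrm{Gap}_{M_\pm}(\pi)=\frac{H-1}{4}\,\mathbb E^\pi[\zeta(a_1)g_\pm(a_1)].$$
By the choice of $\tau$, the constant command $\pm1$ has zero gap in $M_\pm$. Its law of $x_t=(s_t,m_t)$ equals the expert's at every step, so $C_0=1$.

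Finally, $g_++g_-=1-\tau$ almost everywhere. Under any imitator, $a_1$ has density at most $1/\sqrt{2\pi}$, so $|a_1|\ge1/2$ with probability more than $1/2$. Hence
$$\tfrac12\big(\mathrm{Gap}_{M_+}(\pi)+\mathrm{Gap}_{M_-}(\pi)\big)\ge\frac{(1-\tau)(1-e^{-1})}{16}\,(H-1).$$
When $\theta=0$, the learner's output has the same distribution in both environments. Averaging over that output proves the theorem. ∎
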